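\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{problem}{Problem}[section]
\numberwithin{equation}{section}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Expect}{\mathbb{E}}
\newcommand{\Info}{\boldsymbol{\mathcal{I}}}
\newcommand{\CADD}{\mathsf{CADD}}
\newcommand{\WADD}{\mathsf{WADD}}
\newcommand{\FAR}{\mathsf{FAR}}
\newcommand{\PDC}{\mathsf{PDC}}
\newcommand{\tauall}{\tau_{\mathrm{All}}}
\newcommand{\taudeall}{\tau_{\mathrm{DE\text{-}All}}}
\newcommand{\Piall}{\Pi_{\mathrm{All}}}
\newcommand{\Pideall}{\Pi_{\mathrm{DE\text{-}All}}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{\textbf{\Large A Short Proof of Asymptotic Optimality for Data-Efficient Decentralized Change Detection}}
\author{Claude}
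\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:}
A network is considered in which sensors may sleep to save observations and send one-bit messages to a fusion center, whose task is to detect a change affecting every sensor. Banerjee and Veeravalli showed that their DE-All algorithm has, to first order, the delay of the best centralized procedure. A short, self-contained proof of their theorem is given. One random variable per sensor, the maximum of a random walk, bounds both the time spent asleep after the change and the lag of the local statistic behind a straight line. A single maximal inequality then controls the delay and the false alarm rate. Finite Kullback--Leibler divergences replace the third-moment assumption, and explicit bounds are obtained at every threshold.

\medskip\noindent\textbf{Keywords:} Asymptotic optimality; CuSum; Maximal inequality; Observation control; Sensor networks.\par}

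\section{INTRODUCTION}

Battery-powered sensors that watch for a rare event spend most of their energy before anything happens. They should therefore sample and transmit sparingly, and still react promptly when the event occurs.

The setting for this question is decentralized quickest change detection \citep{veer2001}. \citet{mei2005} showed that one-bit messages cost nothing to first order. In his ALL algorithm each sensor runs the CuSum test of \citet{page1954}, and an alarm requires a unanimous vote. \citet{bv2014a} showed that sleeping costs nothing to first order either. Their DE-All algorithm applies the same vote to the DE-CuSum statistics of \citet{bv2013}, which suspend sampling when the evidence points away from a change.

In this paper we give a simpler proof of their main result, Theorem~6.1 of \citet{bv2014a}. The idea is as follows. Let $R_k$ be the log likelihood ratio of the first $k$ samples that a sensor takes after the change. For a slope $r$ slightly below the drift of this walk, there is a random $G$ with finite mean such that
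\[
R_k\ge r(k-G)\quad\text{for all }k.
\]
The sensor can fall asleep only when $R_k\le0$, and hence only within its first $G$ samples. Its statistic therefore stays above a line of slope $r$ in real time too. Since this holds at all times, no further argument is needed to make the votes coincide.

Specifically, we derive the false alarm, duty cycle and delay statements from textbook probability, without using any earlier result on the CuSum, DE-CuSum or ALL algorithms. One equality sign in the original false alarm statement must be read as an inequality; we explain why in Section~\ref{sec:main}.

\section{Problem Formulation}

Sensor $\ell\in\{1,\dots,L\}$ has access to $X_{1,\ell},X_{2,\ell},\dots$. Under $\Prob_\gamma$ all these variables are independent, and $X_{n,\ell}$ has density $f_{0,\ell}$ for $n<\gamma$ and $f_{1,\ell}$ for $n\ge\gamma$. Under $\Prob_\infty$ there is no change. Write
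\[
Z_{n,\ell}=\log\frac{f_{1,\ell}(X_{n,\ell})}{f_{0,\ell}(X_{n,\ell})},\qquad
D_\ell=D(f_{1,\ell}\,\|\,f_{0,\ell})=\Expect_1[Z_{1,\ell}].
\]
Our only assumption is that $0<D_\ell<\infty$ for each $\ell$. Put $D=\sum_\ell D_\ell$ and $d_\ell=D_\ell/D$. As for any likelihood ratio,
\begin{equation}\label{eq:lr}
\Expect_\infty[e^{Z_{1,\ell}}]\le1,\qquad \Expect_1[e^{-Z_{1,\ell}}]\le1.
\end{equation}

Under a policy $\Pi$, each sensor decides from its own past whether to take $X_{n,\ell}$ (then $S_{n,\ell}=1$) or skip it (then $S_{n,\ell}=0$). It sends messages based on what it has seen, and the fusion center raises an alarm at a stopping time $\tau$ of the messages. Let $\Info_n$ collect all sampling decisions and all samples taken up to time $n$. The delay criteria of \citet{lorden1971} and \citet{pollak1985} are
\begin{align*}
\WADD(\Pi)&=\sup_{\gamma\ge1}\,\esssup\,\Expect_\gamma[(\tau-\gamma)^+\mid\Info_{\gamma-1}],\\
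\CADD(\Pi)&=\sup_{\gamma\ge1}\Expect_\gamma[\tau-\gamma\mid\tau\ge\gamma].
\end{align*}
Since $\Info_{\gamma-1}$ determines whether $\tau\ge\gamma$, we have $\CADD\le\WADD$. The false alarm rate and the pre-change duty cycle are
\[
\FAR(\Pi)=\frac1{\Expect_\infty[\tau]},\qquad
\PDC_\ell(\Pi)=\limsup_{\gamma\to\infty}\frac1\gamma\,\Expect_\infty\Big[\sum_{n=1}^{\gamma-1}S_{n,\ell}\Big],
\]
where the sampling rules are run indefinitely.

\begin{problem}\label{prob}
Given $\alpha\in(0,1)$ and $\beta_1,\dots,\beta_L\in(0,1]$, minimize $\WADD(\Pi)$, or alternatively $\CADD(\Pi)$, subject to $\FAR(\Pi)\le\alpha$ and $\PDC_\ell(\Pi)\le\beta_\ell$ for all $\ell$.
\end{problem}

The benchmark is the following classical bound, in the form quoted by \citet[Theorem~2.1]{bv2014a}. It shows that the delay found below is optimal, and is not used to prove Theorem~\ref{thm:main}.

\begin{theorem}[\citealp{lai1998}]\label{thm:lai}
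As $\alpha\to0$,
\[
\inf_{\Pi:\,\FAR(\Pi)\le\alpha}\CADD(\Pi)\ge\frac{|\log\alpha|}{D}(1+o(1)).
\]
\end{theorem}

\section{The ALL Algorithm and Existing Literature}

\begin{algorithm}[ALL; \citealp{mei2005}]
Fix $A\ge0$. Sensor $\ell$ takes every sample and computes
\[
C_{0,\ell}=0,\qquad C_{n+1,\ell}=(C_{n,\ell}+Z_{n+1,\ell})^+.
\]
The alarm time is $\tauall=\inf\{n\ge1:C_{n,\ell}>d_\ell A\text{ for all }\ell\}$.
\end{algorithm}

Mei proved, under a third-moment condition, that $A=|\log\alpha|$ gives $\FAR\le\alpha(1+o(1))$ and a delay matching Theorem~\ref{thm:lai}. For identical sensors, \citet{fbl2018} proved first-order optimality with first moments only. They bound each CuSum statistic from below by the log likelihood ratio of the entire local sequence. That comparison fails when samples are skipped.

To allow skipping, \citet{bv2014a} split the delay at each sensor into a first passage time and a last exit time. Each is cut into waking and sleeping cycles, given its own geometric bound on the number of cycles, and compared first with a CuSum statistic and then with a random walk. Three results are then taken from \citet{mei2005}: an estimate for the maximum of $L$ passage times, the integrability of a last exit time, and the false alarm bound. This is the only proof of their theorem known to us. It is reused for another fusion rule by \citet{bv2014b}. Recent work on sleep control, such as \citet{lb2025} and \citet{cao2026}, concerns a single decision maker.

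From \citet{bv2013,bv2014a} we keep three ideas: CuSum dominates DE-CuSum, the duty cycle is a renewal-reward ratio, and deleting the sleeping periods leaves an ordinary sequence of samples. We need neither cycle decomposition of the delay, and none of Mei's three results. We use instead the Lundberg inequality: if $\eta_1,\eta_2,\dots$ are i.i.d.\ in $[-\infty,\infty)$ and $\Expect[e^{\eta_1}]\le1$, then
\begin{equation}\label{eq:ville}
\Prob\Big(\sup_{k\ge0}\sum_{j=1}^k\eta_j>x\Big)\le e^{-x},\qquad x\ge0.
\end{equation}
This is the maximal inequality of \citet{ville1939} for the nonnegative supermartingale $e^{\eta_1+\dots+\eta_k}$. Its use to bound a backlog is familiar from queueing theory \citep{kingman1964}.

\section{The DE-All Algorithm}

\begin{algorithm}[DE-All; \citealp{bv2014a}]
Fix $A\ge0$, $\mu_\ell>0$ and $h_\ell\in[0,\infty]$, and set $W_{0,\ell}=0$.
\begin{enumerate}
\item Sensor $\ell$ takes $X_{n+1,\ell}$ if and only if $W_{n,\ell}\ge0$. Its DE-CuSum statistic is
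\[
W_{n+1,\ell}=\begin{cases}
\max\{W_{n,\ell}+Z_{n+1,\ell},\,-h_\ell\}&\text{if }W_{n,\ell}\ge0,\\
\min\{W_{n,\ell}+\mu_\ell,\,0\}&\text{if }W_{n,\ell}<0.
\end{cases}
\]
\item Each sensor reports whether $W_{n,\ell}>d_\ell A$, and the alarm time is
\[
\taudeall=\inf\{n\ge1:W_{n,\ell}>d_\ell A\text{ for all }\ell\}.
\]
\end{enumerate}
\end{algorithm}

A sample that makes the statistic negative starts a \emph{sleep}, a run of skipped slots that ends with the statistic at $0$. If $h_\ell<\infty$, a sleep lasts at most
\[
m_\ell=\lceil h_\ell/\mu_\ell\rceil
\]
slots. Also, on the same data,
\begin{equation}\label{eq:dom}
W_{n,\ell}\le C_{n,\ell}\quad\text{for all }n,\ell.
\end{equation}
This follows by induction: a skipped slot gives $W_{n+1,\ell}\le0$, and a sampled slot gives $W_{n+1,\ell}\le(W_{n,\ell}+Z_{n+1,\ell})^+$.

\section{Asymptotic Optimality of the DE-All Algorithm}\label{sec:main}

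Denote the first descending ladder epoch and height at sensor $\ell$ by
\[
\tau_{\ell-}=\inf\Big\{n\ge1:\sum_{k=1}^nZ_{k,\ell}<0\Big\},\qquad
H_\ell=\sum_{k=1}^{\tau_{\ell-}}Z_{k,\ell}.
\]

\begin{theorem}\label{thm:main}
Suppose that $0<D_\ell<\infty$, $\mu_\ell>0$ and $0\le h_\ell<\infty$ for all $\ell$. Let $\alpha\in(0,1)$ and $A=|\log\alpha|$. Then
\begin{align}
\FAR(\Pideall)&\le\FAR(\Piall)\le\alpha,\label{eq:far}\\
\PDC_\ell(\Pideall)&=\frac{\Expect_\infty[\tau_{\ell-}]}{\Expect_\infty[\tau_{\ell-}]+\Expect_\infty\big[\lceil\min\{|H_\ell|,h_\ell\}/\mu_\ell\rceil\big]},\label{eq:pdc}\\
\WADD(\Pideall)&=\frac{|\log\alpha|}{D}(1+o(1))\quad\text{as }\alpha\to0.\label{eq:wadd}
\end{align}
If instead $h_\ell=\infty$, then
\begin{equation}\label{eq:pdcinf}
\PDC_\ell(\Pideall)\le\frac{\mu_\ell}{\mu_\ell+D(f_{0,\ell}\,\|\,f_{1,\ell})}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{False alarms.} By \eqref{eq:dom}, $\taudeall\ge\tauall$, which gives the first inequality in \eqref{eq:far}. For the second, we begin with the standard tail estimate for CuSum statistics \citep[cf.][]{mei2005,fbl2018}. Read backward in time, $C_{n,\ell}=\max_{0\le j\le n}\sum_{k=j+1}^nZ_{k,\ell}$ is the maximum of a random walk. So \eqref{eq:lr}, \eqref{eq:ville} and the independence of the sensors give
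\begin{equation}\label{eq:marg}
\Prob_\infty(C_{n,\ell}>d_\ell A\text{ for all }\ell)\le\prod_\ell e^{-d_\ell A}=\alpha\quad\text{for every }n.
\end{equation}

We may assume that $\Expect_\infty[\tauall]<\infty$. Run ALL repeatedly, in the manner of \citet{shiryaev1963}, resetting all statistics to $0$ after each alarm. The gaps between alarms are i.i.d.\ copies of $\tauall$. The CuSum recursion is monotone, so the statistics with resets never exceed the $C_{n,\ell}$. By \eqref{eq:marg}, each slot therefore carries an alarm with probability at most $\alpha$. The elementary renewal theorem now gives
\[
\frac1{\Expect_\infty[\tauall]}=\lim_{n\to\infty}\frac1n\,\Expect_\infty[\text{number of alarms up to time }n]\le\alpha.
\]

\emph{Duty cycle.} Starting from $0$, sensor $\ell$ takes $\tau_{\ell-}$ samples, skips the next $\lceil\min\{|H_\ell|,h_\ell\}/\mu_\ell\rceil$, and is then back at $0$. These cycles are i.i.d.\ under $\Prob_\infty$. Markov's inequality for $\exp(\frac12\sum_{k\le n}Z_{k,\ell})$ gives
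\[
\Prob_\infty(\tau_{\ell-}>n)\le\Big(\int\sqrt{f_{0,\ell}f_{1,\ell}}\Big)^n.
\]
The integral is less than $1$ because the densities differ, so $\Expect_\infty[\tau_{\ell-}]<\infty$. The renewal-reward theorem yields \eqref{eq:pdc}, also when $h_\ell=\infty$. In that case Wald's identity shows that the mean sleep is at least
\[
\Expect_\infty[|H_\ell|]/\mu_\ell=\Expect_\infty[\tau_{\ell-}]\,D(f_{0,\ell}\,\|\,f_{1,\ell})/\mu_\ell,
\]
which gives \eqref{eq:pdcinf}. If this divergence is infinite, so is the mean sleep, and both sides of \eqref{eq:pdcinf} vanish.

The delay statement \eqref{eq:wadd} is proved in Section~\ref{sec:proof}.
\end{proof}

Theorem~\ref{thm:main} solves Problem~\ref{prob} to first order. Fix any $h_\ell\in(0,\infty)$. The right side of \eqref{eq:pdc} does not involve $A$ and tends to $0$ with $\mu_\ell$, so one choice of $\mu_\ell$ meets the constraint $\beta_\ell$ for every $\alpha$. By \eqref{eq:far} the policy is then feasible. By \eqref{eq:wadd} and $\CADD\le\WADD$, both of its delays attain the bound of Theorem~\ref{thm:lai}.

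Theorem~6.1 of \citet{bv2014a} prints the false alarm statement as $\FAR(\Piall)=\alpha(1+o(1))$. The result on which it rests, their Theorem~3.2, is the upper bound $\FAR(\Piall)\le\alpha(1+o(1))$, which \eqref{eq:far} strengthens. Literal equality is false in general. Take $L=1$ and a change from Bernoulli$(1/3)$ to Bernoulli$(2/3)$, so that $C_{n,1}$ is always a multiple of $\log2$. All thresholds in $[k\log2,(k+1)\log2)$ define the same rule. For $\alpha=2^{-k}$, applying \eqref{eq:far} to these thresholds gives $\FAR(\Piall)\le\alpha/2$.

\section{Proof of Theorem~\ref{thm:main}: The Delay}\label{sec:proof}

We first choose the slopes. For $0<\theta\le1$ let
\[
r_\ell(\theta)=\Expect_1\Big[\frac{1-e^{-\theta Z_{1,\ell}}}{\theta}\Big].
\]
For $z\ne0$, the quotient $(1-e^{-\theta z})/\theta$ increases strictly to $z$ as $\theta\downarrow0$. Also $r_\ell(1)\ge0$ by \eqref{eq:lr}. Hence $r_\ell(\theta)>0$ for $\theta<1$, and by monotone convergence
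\begin{equation}\label{eq:slope}
r_\ell(\theta)\uparrow D_\ell\quad\text{as }\theta\downarrow0.
\end{equation}

\begin{proof}[Proof of \eqref{eq:wadd}]
Fix $\gamma\ge1$ and $\theta\in(0,1)$, and write $\tau=\taudeall$ and $r_\ell=r_\ell(\theta)$. Lemma~\ref{lem:line} below provides variables $G_\ell\ge0$, each independent of $\Info_{\gamma-1}$ and of mean at most $1/(\theta r_\ell)$, such that
\[
n\le\frac{W^+_{\gamma-1+n,\ell}}{r_\ell}+m_\ell+(m_\ell+1)G_\ell\quad\text{for all }n\ge0\text{ and all }\ell.
\]
If $1\le n\le\tau-\gamma$, there is no alarm at time $\gamma-1+n$, so some sensor has $W^+_{\gamma-1+n,\ell}\le d_\ell A$. It follows that
\[
(\tau-\gamma)^+\le A\max_\ell\frac{d_\ell}{r_\ell}+\sum_{\ell=1}^L\big(m_\ell+(m_\ell+1)G_\ell\big).
\]
Taking conditional expectations gives a bound free of $\gamma$ and $\Info_{\gamma-1}$:
\begin{equation}\label{eq:explicit}
\WADD(\Pideall)\le A\max_\ell\frac{d_\ell}{r_\ell(\theta)}+\sum_{\ell=1}^L\Big(m_\ell+\frac{m_\ell+1}{\theta\,r_\ell(\theta)}\Big).
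\end{equation}
Divide by $A$, let $A\to\infty$, and then let $\theta\downarrow0$. By \eqref{eq:slope} and $d_\ell/D_\ell=1/D$, we obtain $\limsup_{A\to\infty}\WADD(\Pideall)/A\le1/D$.

For the reverse inequality take $\gamma=1$. The statistic $C_{n,1}$ is a random walk with drift $D_1>0$ minus its running minimum, so $C_{n,1}/n\to D_1$ almost surely by the strong law. By \eqref{eq:dom}, $C_{\tau,1}>d_1A$. Hence, almost surely as $A\to\infty$, we have $\tau\to\infty$ and $\liminf\tau/A\ge d_1/D_1=1/D$. Since $\WADD(\Pideall)\ge\Expect_1[\tau]-1$, Fatou's lemma completes the proof.
\end{proof}

\begin{lemma}\label{lem:line}
Fix a sensor with $h_\ell<\infty$ and drop its index. Let $\gamma\ge1$, $\theta\in(0,1)$ and $r=r(\theta)$. Under $\Prob_\gamma$ there is a random variable $G\ge0$, independent of $\Info_{\gamma-1}$, such that $\Expect_\gamma[G]\le1/(\theta r)$ and
\begin{equation}\label{eq:line}
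n\le\frac{W^+_{\gamma-1+n}}{r}+G+m(G+1)\quad\text{for all }n\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Let $T_1<T_2<\cdots$ be the times from $\gamma$ onward at which the sensor takes a sample. They are finite because sleeps are. Put
\[
\xi_k=Z_{T_k},\qquad R_k=\xi_1+\dots+\xi_k,\qquad G=\sup_{k\ge0}\Big(k-\frac{R_k}{r}\Big).
\]

The observations before time $t$ determine whether $T_k=t$, and on that event they also determine $\Info_{\gamma-1},\xi_1,\dots,\xi_{k-1}$. The variable $X_t$ is independent of them and has density $f_1$ for $t\ge\gamma$. Summing over $t$ shows that the $\xi_k$ are i.i.d., have the $\Prob_1$-law of $Z_1$, and are independent of $\Info_{\gamma-1}$. (This is the optional skipping argument of \citealp{doob1936}.) Thus $G$ is independent of $\Info_{\gamma-1}$. Moreover, $\theta rG$ is the maximum of the walk with steps $\theta(r-\xi_k)$, and
\[
\Expect_\gamma[e^{\theta(r-\xi_1)}]=e^{\theta r}(1-\theta r)\le1.
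\]
Integrating \eqref{eq:ville} over $x$ gives $\Expect_\gamma[\theta rG]\le1$.

It remains to count the $n$ slots $\gamma,\dots,\gamma-1+n$. Suppose that $k$ of them are sampled. A skipped slot leaves $W^+$ at $0$, and the $j$th sample changes $W^+$ by at least $\xi_j$. So $W^+_{\gamma-1+n}\ge R_k\ge r(k-G)$, that is,
\begin{equation}\label{eq:taken}
k\le\frac{W^+_{\gamma-1+n}}{r}+G.
\end{equation}
If the $j$th sample starts a sleep, then $W^+_{T_j}=0$, and \eqref{eq:taken} at time $T_j$ reads $j\le G$. Allowing for one sleep started before $\gamma$, there are at most $G+1$ sleeps from $\gamma$ onward. Each lasts at most $m$ slots, so $n-k\le m(G+1)$. Adding this to \eqref{eq:taken} gives \eqref{eq:line}.
\end{proof}

The original proof also gives a remainder $O(\sqrt A)$ in the upper bound, and \eqref{eq:explicit} recovers it whenever $\Expect_1[Z_{1,\ell}^2]<\infty$ for all $\ell$. For $\theta\le1/2$, Taylor's formula gives
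\[
z-\frac{1-e^{-\theta z}}{\theta}\le\frac\theta2\,z^2\max\{1,e^{-z/2}\}\le\frac\theta2\,(z^2+8e^{-z}).
\]
By \eqref{eq:lr}, $r_\ell(\theta)=D_\ell-O(\theta)$. Taking $\theta=A^{-1/2}$ in \eqref{eq:explicit} yields $\WADD(\Pideall)\le A/D+O(\sqrt A)$.

\section{CONCLUSIONS}

The delay bound for DE-All comes from using inequality \eqref{eq:taken} twice, once to count the samples taken and once to count the sleeps. The false alarm bound comes from the same maximal inequality that controls $G$, together with a count of repeated alarms. These arguments prove the theorem of \citet{bv2014a} for all finite, positive Kullback--Leibler divergences. They also show that the threshold $|\log\alpha|$ meets the false alarm constraint for every $\alpha$, with the explicit delay guarantee \eqref{eq:explicit}.

\begin{thebibliography}{99}

\bibitem[Banerjee and Veeravalli(2013)]{bv2013}
Banerjee, T. and Veeravalli, V. V. (2013). Data-Efficient Quickest Change Detection in Minimax Settings, \emph{IEEE Transactions on Information Theory} 59: 6917--6931.

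\bibitem[Banerjee and Veeravalli(2014a)]{bv2014a}
Banerjee, T. and Veeravalli, V. V. (2014a). Data-Efficient Minimax Quickest Change Detection in a Decentralized System, arXiv:1408.4747.

\bibitem[Banerjee and Veeravalli(2014b)]{bv2014b}
Banerjee, T. and Veeravalli, V. V. (2014b). Data-Efficient Quickest Outlying Sequence Detection in Sensor Networks, arXiv:1411.0183.

\bibitem[Cao(2026)]{cao2026}
Cao, Y. (2026). The First-Order Value of Free Covariates in Budgeted Risk Monitoring, arXiv:2611.00576.

\bibitem[Doob(1936)]{doob1936}
Doob, J. L. (1936). Note on Probability, \emph{Annals of Mathematics} 37: 363--367.

\bibitem[Fellouris et al.(2018)]{fbl2018}
Fellouris, G., Bayraktar, E., and Lai, L. (2018). Efficient Byzantine Sequential Change Detection, \emph{IEEE Transactions on Information Theory} 64: 3346--3360; arXiv:1609.02661.

\bibitem[Kingman(1964)]{kingman1964}
Kingman, J. F. C. (1964). A Martingale Inequality in the Theory of Queues, \emph{Proceedings of the Cambridge Philosophical Society} 60: 359--361.

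\bibitem[Lai(1998)]{lai1998}
Lai, T. L. (1998). Information Bounds and Quick Detection of Parameter Changes in Stochastic Systems, \emph{IEEE Transactions on Information Theory} 44: 2917--2929.

\bibitem[Lorden(1971)]{lorden1971}
Lorden, G. (1971). Procedures for Reacting to a Change in Distribution, \emph{Annals of Mathematical Statistics} 42: 1897--1908.

\bibitem[Lubenia and Banerjee(2025)]{lb2025}
Lubenia, P. V. N. and Banerjee, T. (2025). Quickest Change Detection with Cost-Constrained Experiment Design, arXiv:2509.14186.

\bibitem[Mei(2005)]{mei2005}
Mei, Y. (2005). Information Bounds and Quickest Change Detection in Decentralized Decision Systems, \emph{IEEE Transactions on Information Theory} 51: 2669--2681.

\bibitem[Page(1954)]{page1954}
Page, E. S. (1954). Continuous Inspection Schemes, \emph{Biometrika} 41: 100--115.

\bibitem[Pollak(1985)]{pollak1985}
Pollak, M. (1985). Optimal Detection of a Change in Distribution, \emph{Annals of Statistics} 13: 206--227.

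\bibitem[Shiryaev(1963)]{shiryaev1963}
Shiryaev, A. N. (1963). On Optimum Methods in Quickest Detection Problems, \emph{Theory of Probability and Its Applications} 8: 22--46.

\bibitem[Veeravalli(2001)]{veer2001}
Veeravalli, V. V. (2001). Decentralized Quickest Change Detection, \emph{IEEE Transactions on Information Theory} 47: 1657--1665.

\bibitem[Ville(1939)]{ville1939}
Ville, J. (1939). \emph{\'Etude Critique de la Notion de Collectif}, Paris: Gauthier-Villars.

\end{thebibliography}
\end{document}
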